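\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Optimizing Submodular Problems with Variable Uncertainties\\
under All Chance Constraints at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chance constraint asks that the random weight of a solution exceed a budget $B$ with probability at most $\alpha$.
For monotone submodular objectives and uniform weights with equal expectations and different dispersions, Yan et al.\ (2023) gave a $(1/2-o(1))$-approximation under one such constraint.
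We obtain the ratio $1-1/e-\eps$ for all budgets and all thresholds simultaneously.
Without knowing $B$ or $\alpha$, a deterministic polynomial-time algorithm lists solutions so that every set $O$ is matched by a listed solution that has at least a $1-1/e-\eps$ fraction of its value and a \emph{stochastically smaller} weight.
The expectations are arbitrary, and the uniform noise may be replaced by any nonnegative noise, even a discrete, heavy-tailed or unknown one.
Finite distributions of bounded relative spread on several dependent resources are covered as well.
For uniform weights and for other explicitly given laws in this class, we derive a $(1-1/e-\eps)$-approximation under any number of chance constraints, with no budget or threshold relaxed.
The ratio of the list is best possible: with polynomially many queries, even $1-1/e$ itself cannot be attained.
\end{abstract}

\section{Introduction}

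When the costs in an optimization problem are random, a plan that fits the budget on average can still overrun it often.
\emph{Chance constraints}~\cite{CC59,MW65} address this by bounding the probability of an overrun.
One such bound is frequently not enough.
A planner may accept a small overrun once in twenty cases and a large one only once in a million, or may have to watch several resources together.
In the limit, the whole distribution of the cost is constrained, which leads to \emph{stochastic dominance}~\cite{DR04}.

\emph{Submodular functions} model benefits with diminishing returns.
A monotone one can be maximized within the factor $1-1/e$ under a cardinality or knapsack constraint~\cite{NWF78,Svi04}, and within $1-1/e-\eps$ under a fixed number of knapsack constraints~\cite{KST13}.
No constant above $1-1/e$ is possible with polynomially many value queries~\cite{NW78}.
Chen and Maehara~\cite{CM19} introduced the chance-constrained problem.
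Their randomized algorithms achieve $1-1/e-O(\eps)$ for normal weights, and also for other distributions if both the budget and the threshold are relaxed.
Doerr et al.~\cite{DDNNS20} kept the constraint intact by running greedy algorithms on tail-bound surrogates, for uniform weights with a common dispersion and large budgets.
Evolutionary algorithms match their guarantees~\cite{NN20,YNN24}.
The work closest to ours is that of Yan et al.~\cite{YDSQN23}, who allowed every element its own dispersion while keeping all expectations equal.
Their main theorem gives the generalized greedy$+$Max algorithm (GGMA) the ratio $1/2-o(1)$ against the optimum for deterministic weights.
For linear objectives, the approximation schemes for general distributions relax the budget and the threshold~\cite{BGK11,LY13}, and those of De~\cite{De18} for several broad classes relax the threshold only.
Each of these results concerns one constraint $(B,\alpha)$.

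This paper treats all constraints together.
Our main result, Theorem~\ref{thm:main}, is a deterministic polynomial-time algorithm that lists solutions such that every set $O$ has a listed solution $A$ with
\[
f(A)\ge(1-1/e-\eps)f(O)
\qquad\text{and}\qquad
\Pr[W(A)>B]\le\Pr[W(O)>B]\ \text{ for every }B.
\]
Here $f$ is the objective and $W$ is the total weight.
The list resembles an approximate Pareto set~\cite{PY00}, but it has infinitely many cost criteria and relaxes none of them.
The theorem covers the weights of Yan et al.\ with arbitrary expectations.
More generally, it covers all weights $m_i+\delta_i\xi_i$ with $m_i,\delta_i\ge0$ and independent copies $\xi_i$ of \emph{any} nonnegative variable, and all finite distributions whose largest and smallest values are within a constant factor.
Deciding whether a solution is feasible is \#P-hard already for uniform weights~\cite{DF88}.
We show that the relevant listed solutions can nevertheless be certified, which gives a $(1-1/e-\eps)$-approximation of the true optimum under any number of chance constraints (Theorem~\ref{thm:select}).
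We also prove that $\eps$ cannot be removed from the main result (Theorem~\ref{thm:lower}).

Sections~\ref{sec:prel} and~\ref{sec:alg} describe the problem and the algorithms, together with the earlier ideas they use.
Section~\ref{sec:limits} contains the negative results.
Sections~\ref{sec:bga} and~\ref{sec:dla} analyze the algorithms, and Section~\ref{sec:con} concludes.
Deferred proofs are in the appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Problem Definition}

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $f:2^V\to\R_{\ge0}$ be given by a value oracle.
Write $f(A\mid S)=f(A\cup S)-f(S)$, and omit braces around single elements.
We assume that $f$ is \emph{monotone submodular}, that is, $f(i\mid S)\ge f(i\mid S')\ge0$ whenever $S\subseteq S'$.
Element $i$ has a random weight $w_i\in\R^d_{\ge0}$ with one coordinate per resource, and $W(S)=\sum_{i\in S}w_i$.
Other quantities are summed over sets in the same way.
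Inequalities between vectors are coordinatewise, and $\one$ is the all-ones vector.

A Borel set $\mathcal E\subseteq\R^d$ is an \emph{up-set} if $x\in\mathcal E$ and $x\le x'$ imply $x'\in\mathcal E$.
We write $X\st Y$ if $\Pr[X\in\mathcal E]\le\Pr[Y\in\mathcal E]$ for all up-sets $\mathcal E$.
By conditioning, this order is preserved under independent sums.
A \emph{chance constraint} $(B,\alpha)$, with $B\in\R^d_{\ge0}$ and $\alpha\in[0,1]$, requires $\Pr[W(S)\not\le B]\le\alpha$.
For $d=1$ this reads $\Pr[W(S)>B]\le\alpha$.

A family of subsets of $V$ is a \emph{dominance list of ratio $c$} if for every $O\subseteq V$ it contains a set $A$ with
\[
f(A)\ge c\,f(O)\qquad\text{and}\qquad W(A)\st W(O).
\]
Such an $A$ meets every chance constraint that $O$ meets.
The same is true of upper bounds on $E[\psi(W(S))]$ for nondecreasing $\psi$, and of bounds on the conditional value at risk.
Hence the list contains a $c$-approximation for every system of these constraints.

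Fix positive integers $d$, $k$ and $C$.
We call the weights \emph{$(k,C)$-structured} if $w_i=\zeta_i+\rho_i$, where the $2n$ vectors $\zeta_i,\rho_i$ are independent and nonnegative and the following conditions hold.
\begin{itemize}
\item Each $\zeta_i$ is given by a finite table of rational values and probabilities. Its coordinatewise minimum $m_i=(m_{i1},\dots,m_{id})$ satisfies $m_i\le\zeta_i\le Cm_i$.
\item $V$ is partitioned into $k$ given \emph{chains} $V_1,\dots,V_k$. Each chain has a given linear order $\preceq$, and $i\preceq i'$ implies $\rho_i\st\rho_{i'}$. The laws of the $\rho_i$ need not be given.
\end{itemize}
The definition includes the following cases.
\begin{enumerate}
\item Weights uniform on $[a_i-\delta_i,a_i+\delta_i]$ with rational $0\le\delta_i\le a_i$. Take $\zeta_i=a_i-\delta_i$, take $\rho_i$ uniform on $[0,2\delta_i]$, and order $V$ by dispersion. Here $d=k=C=1$. The setting of~\cite{YDSQN23} is $a_i=1$.
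\item Weights $m_i+\delta_i\xi_i$ with $m_i,\delta_i\ge0$ and independent copies $\xi_i$ of any nonnegative variable, such as a two-point, exponential or Pareto variable. Poisson weights with arbitrary rates also form a chain. Any $k$ such families can be mixed.
\item Arbitrary finite distributions on $[a_i-\delta_i,a_i+\delta_i]$ with $\delta_i\le\frac{C-1}{C+1}a_i$, a different one for each element. For $d>1$, the coordinates of one weight may depend on each other in any way.
\end{enumerate}

\subsection{Surrogate of the Dominance Constraint}

Let $X$ be a random vector in $[0,L]^d$, and let $u\ge0$ have $\|u\|_1=1$. Define
\[
\phi_X(u,t)=\frac1t\ln E\big[e^{t\langle u,X\rangle}\big].
\]
At $t=-\infty$, $0$ and $\infty$ we use the limits, which are the minimum, the mean and the maximum of $\langle u,X\rangle$.
We need four elementary properties.
\begin{itemize}
\item[(P1)] $\phi_{X+X'}=\phi_X+\phi_{X'}$ for independent $X$ and $X'$.
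\item[(P2)] $\phi_X(u,t)$ is nondecreasing in $t$, and it is $L^2$-Lipschitz in $t\in\R$.
\item[(P3)] $|\phi_X(u,t)-\phi_X(u',t)|\le L\|u-u'\|_1$.
\item[(P4)] If every value of $X$ has probability at least $\pi$, then $|\phi_X(u,\pm t)-\phi_X(u,\pm\infty)|\le\ln(1/\pi)/t$ for $t>0$.
\end{itemize}
For (P2), put $\Lambda(t)=t\phi_X(u,t)$.
Then $\partial_t\phi_X=t^{-2}\int_0^ts\Lambda''(s)\,ds$, and $\Lambda''(s)$ is the variance of a variable in $[0,L]$.
The other three properties follow directly from the definition.

By (P1), each pair $(u,t)$ defines a linear cost.
The next lemma says that these costs together certify dominance.
For sums of many identically distributed terms, such criteria are due to Aubrun and Nechita~\cite{AN09} and Fritz~\cite{Fri24}; see also~\cite{MPST24}.
We need a uniform version for unequal terms, proved in Appendix~\ref{app:dom}.

\begin{lemma}\label{lem:dom}
For all $d$, $L$ and $\eta>0$ there is $\beta_0>0$ such that the following holds in every dimension $d'\le d$.
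Let $Y$ and $Y^*$ take values in $[0,L]^{d'}$.
Suppose that each is a sum of independent vectors, and that every coordinate of every summand lies in a fixed interval of length at most $\beta_0$.
If $\phi_Y(u,t)+\eta\le\phi_{Y^*}(u,t)$ for all $u$ and $t$, then $Y\st Y^*$.
\end{lemma}

\section{Algorithms}\label{sec:alg}

Fix $\eps\in(0,1)$ and put
\[
T=\lceil12/\eps\rceil,\qquad \eta=\frac1{8T},\qquad L=C+1.
\]
In each dimension $d'\le d$, fix a finite set $\mathcal N$ of rational directions $u$.
It contains the unit vectors and comes within $\ell_1$-distance $\eta/L$ of every direction.
Let $D$ be $C/\eta+2$ times the largest size of these sets.
With a rational $\beta_0$ from Lemma~\ref{lem:dom}, put
\[
\beta=\min\Big\{\beta_0,\frac{\eta^2}{TDC}\Big\},\qquad
q=\lceil C/\beta\rceil,\qquad
z=d(q+C)+k(T+1),\qquad h=Tz.
\]
These numbers depend only on $\eps,d,k,C$.
We add a dummy $\bot$ at the bottom of each chain.
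It has no cost, and adding it to a set changes nothing.

\paragraph{The block greedy algorithm.}
The first algorithm (BGA, Algorithm~\ref{alg:bga}) receives a set $U\subseteq V$, a monotone submodular $g$ on $U$ with $g(\emptyset)=0$, and rational costs $c_i\in[0,\beta]^D$.
It imitates an unknown set, which it views as cut into blocks of growing size along each chain.
Let
\[
s_j=1+\Big\lfloor\frac{s_1+\dots+s_{j-1}}{T}\Big\rfloor\qquad(j\ge1),
\]
and let $J$ be least with $s_1+\dots+s_J\ge n$.
The partial sums grow by a factor of at least $1+1/T$, so $J=O(T\log n)$.
A \emph{block} is a pair $p=(l,j)$ with $1\le l\le k$ and $1\le j\le J$, and we write $s_p=s_j$.
There are $N=kJ$ blocks.
Put $\nu=1/(T^2N)$ and $\lambda_t=(1-1/T)^{T-1-t}$.
A \emph{guess} has three parts:
\begin{itemize}
\item[(G1)] a number $\gamma>0$ of the form $j\,g(i)/T$, with $i\in U$ and an integer $1\le j\le nT$;
\item[(G2)] for each block, an \emph{allowance} $\hat c_p\in\R^D_{\ge0}$ whose entries are multiples of $\eta/N$, such that $\sum_p\hat c_p\le(C+1)\one$;
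\item[(G3)] for each round $t=1,\dots,T-1$ and each block, a \emph{label} in $\mathbb Z^2$, such that the absolute values of all their entries sum to at most $3/\nu$.
\end{itemize}

Given a guess, let $\bar g=\min\{g/\gamma,1\}$, which is again monotone submodular.
A state is a pair $(S,y)$, where $y\in\R^D$ records the spending beyond the allowances.
With $y_+$ denoting the coordinatewise positive part, its potential in round $t$ is
\[
\Phi_t(S,y)=\lambda_t\,\bar g(S)-\|y_+\|_2^2/\eta^2 .
\]
A \emph{trial} for block $p=(l,j)$ with \emph{cutoff} $x\in(U\cap V_l)\cup\{\bot\}$ consists of $s_p$ steps of the form
\[
(S,y)\ \leftarrow\ \Big(S\cup\{i\},\ y+c_i-\frac{\hat c_p}{Ts_p}\Big).
\]
In each step, $i\in(U\cap V_l)\cup\{\bot\}$ is chosen to maximize the new potential subject to $i\preceq x$.
Ties are broken by a fixed rule, and an element may be chosen repeatedly.
If the trial raises $\Phi_t$ by $\Delta_\Phi$ and $\bar g$ by $\Delta_g$, its label is $(\lfloor\Delta_\Phi/\nu\rfloor,\lfloor\Delta_g/\nu\rfloor)$.

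\begin{algorithm}[ht]
\caption{Block Greedy Algorithm (BGA)}\label{alg:bga}
\textbf{Input}: $U$, $g$, costs $c_i$ \qquad \textbf{Output}: a family $\mathcal F$ of subsets of $U$
\begin{algorithmic}[1]
\STATE $\mathcal F\gets\{\emptyset\}$
\FOR{every guess (G1)--(G3)}
\STATE $(S,y)\gets(\emptyset,0)$
\FOR{$t=1,\dots,T-1$ and, within round $t$, every block $p$}
\STATE run a separate trial from $(S,y)$ for every cutoff
\STATE if no trial has the guessed label, discard the guess
\STATE among the trials with that label, adopt the end state of the one with the lowest cutoff
\ENDFOR
\STATE add $S$ to $\mathcal F$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Guessing the cutoffs themselves would take $n^{\Theta(\log n)}$ time, and the labels avoid this.
Several ingredients are borrowed.
The blocks adapt the grouping technique from bin packing~\cite{FL81}.
Guessing logarithmically many shares of a total is due to Chekuri and Khanna~\cite{CK05}.
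Guessing a gain and taking the cheapest way to achieve it follows Ene and Nguyen~\cite{EN19}.
The factors $\lambda_t$ come from the distorted greedy method~\cite{Fel21,HFWK19}, and the penalty plays the role of the multiplicative weights in~\cite{AG12}.

\paragraph{The dominance list algorithm.}
The second algorithm (DLA, Algorithm~\ref{alg:dla}) enumerates a set $H$ of valuable elements, as in~\cite{Svi04}, and completes it with the BGA.
Let $\omega\ge1$ be the least integer such that all probabilities in the tables are at least $2^{-\omega}$.
Let $\mathcal T$ consist of $\pm\infty$ and all multiples of $\eta/L^2$ of absolute value at most $n\omega/\eta$.
If $b=0$ in Algorithm~\ref{alg:dla}, the BGA is called once with zero costs.

\begin{algorithm}[ht]
\caption{Dominance List Algorithm (DLA)}\label{alg:dla}
\textbf{Input}: $f$, the tables of the $\zeta_i$, the chains \qquad
\textbf{Output}: pairs $(H,S)$, representing the solutions $H\cup S$
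\begin{algorithmic}[1]
\STATE output $(H,\emptyset)$ for every $H\subseteq V$ with $|H|\le h+z$
\FOR{every $H$ with $|H|=h$, all $b_r\in\{m_{1r},\dots,m_{nr}\}$ and $M_r\in\{qb_r,(q+1)b_r,\dots,(q+n)b_r\}$ for $r\le d$, and all $x_l\in V_l\cup\{\bot\}$ for $l\le k$}
\STATE $U\gets\bigcup_l\{i\in V_l\setminus H:\ m_i\le b,\ i\preceq x_l\}$
\STATE $\zeta_i'\gets(\zeta_{ir}/M_r)_{r:\,b_r>0}$ for $i\in U$
\FOR{every sequence of $D$ pairs $(u_j,t_j)\in\mathcal N\times\mathcal T$}
\STATE compute rationals $c_{ij}\ge0$ with $\phi_{\zeta'_i}(u_j,t_j)-\eta/n\le c_{ij}\le\phi_{\zeta'_i}(u_j,t_j)$
\STATE output $(H,S)$ for every $S$ returned by BGA$(U,f(\cdot\mid H),c)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $i\in U$, every coordinate of $\zeta'_i$ lies in $[0,C/q]\subseteq[0,\beta]$.
The costs passed to the BGA are therefore admissible.

\section{Performance Limits}\label{sec:limits}

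We begin with three instances that show what can be expected.
The GGMA of~\cite{YDSQN23} only accepts sets with
\[
\Gamma(S):=E[W(S)]+\kappa_\alpha\sqrt{\operatorname{Var}[W(S)]}\le B,
\qquad\kappa_\alpha=\sqrt{(1-\alpha)/\alpha}.
\]
In instance $I_1$, all weights are uniform on $[0,2]$, $f(S)=|S|$, $n\ge B\ge2$, and $\alpha$ is chosen so that $\kappa_\alpha=\sqrt3(B-1)$.

\begin{observation}
On $I_1$, the GGMA obtains at most a $1/\lfloor B/2\rfloor$ fraction of the optimal feasible value.
\end{observation}
\begin{proof}
Singletons have $\Gamma=B$, so no larger set is accepted.
Any $\lfloor B/2\rfloor$ elements fit the budget with certainty.
\end{proof}

Thus the $o(1)$ term in the guarantee of the GGMA is not uniform in $\alpha$.
Instance $I_2$ shows that dominance lists require some assumption on the weights.
It has $f(S)=|S|$, $n$ is a square, and the independent weights satisfy $w_i=2^i$ with probability $2^{-i}$ and $w_i=0$ otherwise.

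\begin{observation}
Every dominance list of ratio $c>0$ for $I_2$ has at least $n^{c\sqrt n/2}$ members.
\end{observation}
\begin{proof}
If $i\in A\setminus O$, then $\Pr[W(A)\ge2^i]\ge2^{-i}>\sum_{i<j\le n}2^{-j}\ge\Pr[W(O)\ge2^i]$.
So $W(A)\st W(O)$ forces $A\subseteq O$.
A set of at least $c\sqrt n$ elements lies in at most an $n^{-c\sqrt n/2}$ fraction of the sets $O$ of size $\sqrt n$.
\end{proof}

Finally, the loss of $\eps$ is unavoidable even for a single chain.
The instance $I_3$ and the proof are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every integer $K\ge2$ there are $n=O(K^{10})$ and weights $w_i=\delta_i\xi_i$, with independent identically distributed $\xi_i\in\{0,1\}$, such that the following holds.
No randomized algorithm with fewer than $2^K$ value queries and fewer than $2^K$ output sets produces, for every monotone submodular $f$, a dominance list of ratio $1-1/e-1/(10K^2)$ with probability at least $1/2$.
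In particular, ratio $1-1/e$ requires time $2^{\Omega(n^{1/10})}$.
\end{theorem}

\section{Performance of the BGA}\label{sec:bga}

We first bound the progress of one trial (proof in Appendix~\ref{app:trial}).

\begin{lemma}\label{lem:trial}
Let $p=(l,j)$ be a block, and let $R_p$ be a list of $Ts_p$ members of $(U\cap V_l)\cup\{\bot\}$ with $c(R_p)\le\hat c_p$.
Put $e_p=\sum_{i\in R_p}\|c_i\|_2^2/\eta^2$.
In round $t$, the trial from $(S,y)$ whose cutoff is the highest member of $R_p$ satisfies
\[
\Delta_\Phi\ge\frac1T\Big(\lambda_t\max\{0,\ \bar g(R_p\mid S)-\Delta_g\}-e_p\Big).
\]
\end{lemma}

For an element $x$, let $S^{\succeq x}$ be the set of elements of $S$ that lie in the chain of $x$ and are at least $x$.

\begin{theorem}\label{thm:bga}
The BGA runs in polynomial time.
For every $R\subseteq U$ with $c(R)\le C\one$, it returns a set $S$ such that
\begin{itemize}
\item[(a)] $g(S)\ge(1-1/e-7/T)\,g(R)$;
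\item[(b)] $c(S)\le(1-1/T)\,c(R)+2\eta\one$;
\item[(c)] $|S^{\succeq x}|\le|R^{\succeq x}|+T$ for every $x\in U$.
\end{itemize}
\end{theorem}

\begin{proof}
At most $2^{2a+b}$ integer vectors have length $a$ and $\ell_1$-norm at most $b$.
Parts (G2) and (G3) are described by such vectors with $a,b=O(N)=O(\log n)$.
So there are polynomially many guesses, and each takes polynomial time.

If $g(R)=0$, the empty set satisfies (a)--(c).
Assume $g(R)>0$.

\emph{The guess.}
Let $i$ maximize $g(i)$ over $R$, so that $g(i)\le g(R)\le ng(i)$.
Round $g(R)$ down to a multiple $\gamma$ of $g(i)/T$.
Then $\gamma\ge(1-1/T)g(R)$ and $\bar g(R)=1$.

List $R\cap V_l$ from the top down, append dummies, and cut the list into consecutive pieces $R_{(l,1)},\dots,R_{(l,J)}$ of lengths $Ts_1,\dots,Ts_J$.
Let $\hat c_p$ be $c(R_p)$ rounded up to multiples of $\eta/N$.
Then
\begin{equation}\label{eq:sums}
\sum_p\hat c_p\le c(R)+\eta\one,\qquad
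\sum_pe_p\le\frac{\beta DC}{\eta^2}\le\frac1T.
\end{equation}
The labels are defined along the run.
Whenever block $p$ is treated, we take the label of the \emph{reference trial}, whose cutoff is the highest member of $R_p$.

The adopted trial has the same label as the reference trial, so their gains differ by less than $\nu$.
By Lemma~\ref{lem:trial} and $\lambda_t\le1$, the adopted trial from $(S,y)$ satisfies
\begin{equation}\label{eq:adopted}
\Delta_\Phi\ge\frac{\lambda_t\bar g(R_p\mid S)-\Delta_g-e_p}{T}-2\nu
\qquad\text{and}\qquad
\Delta_\Phi\ge-\frac{e_p}T-\nu.
\end{equation}
Over the whole run, the values $\Delta_g\ge0$ sum to at most $1$.
The values $\Delta_\Phi$ also sum to at most $1$, because the penalty starts at zero and is nonnegative.
By~\eqref{eq:sums} and~\eqref{eq:adopted}, their negative parts sum to at most $2/T$, so $\sum|\Delta_\Phi|\le1+4/T$.
There are fewer than $TN=1/(T\nu)$ labels.
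Their entries therefore have total absolute value at most $(2+5/T)/\nu\le3/\nu$, and the BGA does try this guess.

\emph{Value.}
Let $(S_t,y_t)$ be the state after round $t$.
Put $g_t=\bar g(S_t)$ and $P_t=\|(y_t)_+\|_2^2/\eta^2$, with $g_0=P_0=0$.
Every trial of round $t$ starts from a subset of $S_t$.
By submodularity, the terms $\bar g(R_p\mid S)$ of this round sum to at least $\bar g(R\mid S_t)=1-g_t$.
Summing the first inequality of~\eqref{eq:adopted} over the round gives
\begin{align*}
\lambda_t(g_t-g_{t-1})-(P_t-P_{t-1})
&\ge\frac{\lambda_t(1-g_t)-(g_t-g_{t-1})}T-\frac3{T^2}\\
&\ge\frac{\lambda_t(1-g_{t-1})-2(g_t-g_{t-1})}T-\frac3{T^2}.
\end{align*}
Since $\lambda_{t-1}=(1-1/T)\lambda_t$, this says
\[
(\lambda_tg_t-P_t)-(\lambda_{t-1}g_{t-1}-P_{t-1})\ge\frac{\lambda_t}T-\frac{2(g_t-g_{t-1})}T-\frac3{T^2}.
\]
We sum over $t=1,\dots,T-1$ and use $\lambda_{T-1}=1$ and $T\ge12$:
\begin{equation}\label{eq:final}
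g_{T-1}-P_{T-1}\ge1-\Big(1-\frac1T\Big)^{T-1}-\frac5T\ge1-\frac1e-\frac6T>0.
\end{equation}
For $S=S_{T-1}$ we have $g(S)\ge\gamma g_{T-1}$, which proves (a).

\emph{Cost.}
By~\eqref{eq:final} we have $P_{T-1}\le1$, so $y_{T-1}\le\eta\one$.
The total cost of all choices, counted with repetitions, is $y_{T-1}+\frac{T-1}T\sum_p\hat c_p$.
Together with~\eqref{eq:sums}, this proves (b).

\emph{Chains.}
An adopted cutoff is never above the reference cutoff.
Let $x\in U\cap V_l$.
If $R^{\succeq x}$ is empty, then so is $S^{\succeq x}$.
Otherwise let $j$ be the last index for which the highest member of $R_{(l,j)}$ is at least $x$, and put $\sigma=s_1+\dots+s_{j-1}$.
Then $|R^{\succeq x}|\ge T\sigma$.
Only the blocks $(l,1),\dots,(l,j)$ can contribute to $S^{\succeq x}$, and $s_j\le1+\sigma/T$.
Hence $|S^{\succeq x}|\le(T-1)(\sigma+s_j)\le T\sigma+T$, which proves (c).
\end{proof}

\section{Performance of the DLA}\label{sec:dla}

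\subsection{Analysis of the List}

We can now prove the main result.
Its second part says that room is left for one more element, which will be used to certify feasibility.

\begin{theorem}\label{thm:main}
Fix $\eps,d,k,C$.
For $(k,C)$-structured weights, the DLA computes a dominance list of ratio $1-1/e-\eps$ in deterministic polynomial time.

More precisely, for every $O\subseteq V$ it outputs a pair $(H,S)$ with $H\subseteq O$, $H\cap S=\emptyset$ and $f(H\cup S)\ge(1-1/e-\eps)f(O)$, for which some random vector $G\ge0$, independent of the weights, satisfies
\begin{equation}\label{eq:reserve}
W(S)+G\st W(O\setminus H)\qquad\text{and}\qquad w_i\st G\ \text{ for all }i\in S.
\end{equation}
\end{theorem}

\begin{proof}
The loops have polynomially many iterations, since $h$, $z$ and $D$ are constants and $|\mathcal T|=O(n\omega)$.
Each cost needs exponentials and a logarithm to polynomially many bits.
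The running time is thus polynomial by Theorem~\ref{thm:bga}.
Adding the independent vector $W(H)$ to~\eqref{eq:reserve} gives $W(H\cup S)\st W(O)$.
So it suffices to prove the second part.
If $|O|\le h+z$, take $(O,\emptyset)$ and $G=0$.
Assume $|O|>h+z$.

\emph{The outer loop.}
Order $O$ greedily, each time taking an element of largest marginal value.
Let $H$ consist of the first $h$ elements, and put $O'=O\setminus H$.
By submodularity, $f(i\mid H)\le f(H)/h\le f(O)/h$ for all $i\in O'$.

We mark some elements of $O'$.
For each resource $r$, mark $q+C$ elements with the largest values $m_{ir}$, and let $b_r$ be the smallest of these values.
For each chain $l$, mark the $T+1$ highest elements of $O'\cap V_l$, and let $x_l$ be the lowest of them.
If $O'\cap V_l$ has fewer than $T+1$ elements, mark them all and let $x_l=\bot$.
Let $Z$ be the set of marked elements and $R=O'\setminus Z$.
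Then $|Z|\le z$, $R\subseteq U$, and
\begin{equation}\label{eq:drop}
f(H\cup R)\ge f(O)-\frac zhf(O)=\Big(1-\frac1T\Big)f(O),\qquad
\zeta(Z)\ge(q+C)\,b.
\end{equation}

If $b_r=0$, then $\zeta_{ir}=0$ for all $i\in U$, and this coordinate can be ignored when comparing the $\zeta$-parts.
If $b=0$, the BGA is called with zero costs and~\eqref{eq:zeta} below is trivial.
For $b_r>0$, choose $M_r=(q+\lfloor m_r(R)/b_r\rfloor)b_r$, where $m_r(R)=\sum_{i\in R}m_{ir}$.
Then
\[
\max\{m_r(R),\,qb_r\}\le M_r\le m_r(R)+qb_r.
\]
Consequently the coordinates of $\zeta'(R)$ lie in $[0,C]$, and those of
\[
Y^*=\zeta'(R)+(qb_r/M_r)_{r:\,b_r>0}
\]
lie in $[1,L]$.
We abbreviate $\phi_{\zeta'(A)}$ to $\phi_A$.

\emph{The inner loop.}
Fix $u\in\mathcal N$.
Every value of $\zeta'(R)$ has probability at least $2^{-n\omega}$.
By (P2) and (P4), the function $\phi_R(u,\cdot)$ grows by at most $\eta$ between neighbouring points of $\mathcal T$.
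Start at $-\infty$, and repeatedly jump to the first point of $\mathcal T$ at which the function has grown by at least $\eta$, or to $\infty$ if there is none.
This selects at most $C/\eta+2$ points, including $\pm\infty$.
Between consecutive selected points the function grows by at most $2\eta$.

Doing this for all $u\in\mathcal N$ yields at most $D$ pairs, which we pad by repetition.
For these pairs, (P1) gives $c(R)\le C\one$.
Let $S$ be the set that Theorem~\ref{thm:bga} provides for $R$.
By part (a) and~\eqref{eq:drop},
\[
f(H\cup S)\ge\Big(1-\frac1e-\frac7T\Big)f(H\cup R)\ge\Big(1-\frac1e-\frac8T\Big)f(O)\ge\Big(1-\frac1e-\eps\Big)f(O).
\]

\emph{The $\zeta$-parts.}
By part (b) and the accuracy of the costs, every selected pair satisfies
\[
\phi_S(u,t)\le(1-1/T)\,\phi_R(u,t)+3\eta.
\]
Taking unit vectors $u$ and $t=\infty$ shows that the coordinates of $\zeta'(S)$ lie in $[0,L]$.
For $u\in\mathcal N$ and arbitrary $t$, we pass to the next selected point and use monotonicity, which raises the error to $5\eta$.
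For arbitrary $u$, applying (P3) to both sides raises it to $7\eta$.
Since $\phi_R\le\phi_{Y^*}$ and $\phi_{Y^*}\ge1$, we obtain for all $u$ and $t$
\[
\phi_S(u,t)\le\phi_{Y^*}(u,t)-\frac1T+7\eta=\phi_{Y^*}(u,t)-\eta.
\]
Lemma~\ref{lem:dom} gives $\zeta'(S)\st Y^*$, that is, $\zeta(S)\st\zeta(R)+qb$.
With~\eqref{eq:drop} it follows that
\begin{equation}\label{eq:zeta}
\zeta(S)+Cb\st\zeta(O').
\end{equation}

\emph{The $\rho$-parts.}
A chain with $x_l=\bot$ contains no element of $S$.
For any other chain, let $o_l$ be the highest element of $O'\cap V_l$.
The next $T$ elements of $O'\cap V_l$ are outside $R$ and are at least $x_l$.
By part (c), every $x\in S\cap V_l$ therefore satisfies
\[
|S^{\succeq x}|\le|R^{\succeq x}|+T\le|(O'\setminus\{o_l\})^{\succeq x}|.
\]
So for each $j$, the $j$-th highest element of $S\cap V_l$ is at most the $j$-th highest element of $(O'\cap V_l)\setminus\{o_l\}$.
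Let $G'$ be the sum of fresh independent copies of the vectors $\rho_{o_l}$.
Comparing term by term, and using that the unmatched terms are nonnegative, we get
\begin{equation}\label{eq:rho}
\rho(S)+G'\st\rho(O').
\end{equation}
Put $G=Cb+G'$.
Adding~\eqref{eq:zeta} and~\eqref{eq:rho} gives the first half of~\eqref{eq:reserve}.
The second half holds because $\zeta_i\le Cb$ and $\rho_i\st\rho_{o_l}$ for $i\in S\cap V_l$.
\end{proof}

The theorem also applies to the constant weights $(a_i,\sigma_i^2)\in\R^2_{\ge0}$ formed by expectations and variances.
The resulting list contains a $(1-1/e-\eps)$-approximation under any system of surrogate constraints $\Gamma(S)\le B$.
It does the same for independent normal weights under any system of chance constraints with thresholds at most $1/2$.

\subsection{Analysis of Using the List for Given Constraints}

If feasibility can be tested, we simply return the best feasible member of the list.
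We now show that an exact test is not needed.
A \emph{histogram} is a finite mixture of point masses and uniform distributions on intervals, all with rational data.
The next two lemmas concern $d=1$ and are proved in Appendices~\ref{app:margin} and~\ref{app:compress}.
The first turns the reserve $G$ into a margin in probability.
The second adapts the rounding used in approximate counting~\cite{SVV12,LS14} so that it is accurate in both tails.
For a set $S$, write $p(x)=\Pr[W(S)>x]$.

\begin{lemma}\label{lem:margin}
Let $G\ge0$ be independent of the weights, with $w_i\st G$ for all $i\in S$.
Then $\Pr[W(S)+G>x]\ge p(x)+p(x)(1-p(x))/n$ for all $x$.
\end{lemma}

\begin{lemma}\label{lem:compress}
Let the laws of the $w_i$ be given as histograms, and let $1/\tau\ge2$ be an integer.
In time polynomial in the input length and $\log(1/\tau)$, one can compute the finite table of a variable $\hat Y$ such that for all $x$
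\[
p(x)\le\Pr[\hat Y>x]\le p(x)+\frac{p(x)(1-p(x))}{2n}+4n\tau,
\]
and such that $\Pr[\hat Y>x]=0$ whenever $p(x)=0$.
\end{lemma}

\begin{theorem}\label{thm:select}
Fix $\eps,d,k,C$, and let the weights be $(k,C)$-structured.
Assume either that (i) $d=1$ and the laws of the $w_i$ are also given as histograms, or that (ii) all $\rho_i$ are zero.
Given any number of chance constraints with rational data, a deterministic polynomial-time algorithm finds a set that satisfies all of them and has value at least $(1-1/e-\eps)f(OPT)$.
Here $OPT$ is a best set satisfying all the constraints.
\end{theorem}

\begin{proof}
For each pair $(H,S)$ output by the DLA, we compute a table of polynomial size for some $\hat Y$ with $W(S)\st\hat Y$, taken independent of $X=W(H)$.
We accept the pair if $\Pr[X+\hat Y\not\le B]\le\alpha$ for every given constraint $(B,\alpha)$, and we return the best accepted solution.

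These probabilities can be computed exactly, because $|H|$ is bounded by a constant.
We condition on $\hat Y$ and on the table entry or mixture component of each weight in $H$.
In case (i) it remains to evaluate the distribution function of a sum of $m\le|H|$ variables uniform on $[0,v_1],\dots,[0,v_m]$.
For $m\ge1$ its value at $x$ is
\[
\frac1{m!\,v_1\cdots v_m}\sum_{Q\subseteq\{1,\dots,m\}}(-1)^{|Q|}\,\big(x-v(Q)\big)_+^m .
\]
Accepted solutions are feasible.
We must choose $\hat Y$ so that the pair which Theorem~\ref{thm:main} provides for $O=OPT$ is accepted.

\textbf{Case (i).}
For a given budget $B$ and an independent copy $Y'$ of $Y=W(S)$, put
\[
\mu=E\big[p(B-X)(1-p(B-X))\big]=\Pr[X+Y\le B<X+Y'].
\]
We claim that either $\mu=0$ or $\mu\ge2^{-\Pi}$, where $\Pi$ is a fixed integer polynomial in the input length.
If $\mu>0$, the event has positive probability given some choice of mixture components for the at most $2n$ variables involved.
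That choice has a positive rational probability of polynomial bit length.
The conditional probability is the volume of a full-dimensional polytope, cut from a unit cube by two linear inequalities of polynomial bit length.
(It is $1$ if all chosen components are point masses.)
The polytope contains a full-dimensional simplex spanned by some of its vertices, and the volume of this simplex is a positive rational of polynomial bit length.
This proves the claim.

Take $\hat Y$ from Lemma~\ref{lem:compress} with $\tau=2^{-\Pi}/(8n^2)$.
If $\mu>0$, then conditioning on $X$ gives
\[
\Pr[X+\hat Y>B]\le\Pr[X+Y>B]+\frac\mu n\le\Pr[X+Y+G>B]\le\Pr[W(OPT)>B]\le\alpha.
\]
The first three steps use Lemma~\ref{lem:compress}, Lemma~\ref{lem:margin} and~\eqref{eq:reserve}, in this order.
If $\mu=0$, then $p(B-X)\in\{0,1\}$ almost surely.
The tails of $Y$ and $\hat Y$ agree at such points, so $\Pr[X+\hat Y>B]=\Pr[X+Y>B]\le\alpha$.

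\textbf{Case (ii).}
Let $b'_r=\max_{i\in S}m_{ir}$, with $b'=0$ if $S$ is empty.
Where $b'_r>0$, round coordinate $r$ of each $w_i$, $i\in S$, up to a multiple of $b'_r/n$.
Let $\hat Y$ be the sum of the rounded weights.
It takes at most $(Cn^2+1)^d$ values, so its table is computed by convolution, and $W(S)\le\hat Y\le W(S)+b'$.
From $w_i\st G$ we get $G\ge b'$ almost surely.
Hence $X+\hat Y\st W(OPT)$ by~\eqref{eq:reserve}, and the pair is accepted.
\end{proof}

Constant unit weights give a cardinality constraint, so by~\cite{NW78} no constant above $1-1/e$ is possible in Theorem~\ref{thm:select}.
We close with the setting of Yan et al.
Their benchmark is a best set $OPT_d$ of at most $\lfloor B\rfloor$ elements.

\begin{corollary}
Let the weights be independent and uniform on $[a_i-\delta_i,a_i+\delta_i]$ with $0\le\delta_i\le a_i$.
For any number of chance constraints, with arbitrary budgets and thresholds, a feasible solution of value at least $(1-1/e-\eps)f(OPT)$ can be found in deterministic polynomial time.
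If $a_i=1$ for all $i$ and there is one constraint, with $B\to\infty$ and $\ln(1/\alpha)=o(B)$, then this value is at least $(1-1/e-\eps-o(1))f(OPT_d)$.
\end{corollary}
\begin{proof}
The first statement is Theorem~\ref{thm:select}(i).
For the second we argue as in~\cite{DDNNS20}.
By Hoeffding's inequality, every set of at most $s=\lfloor B-\sqrt{2B\ln(1/\alpha)}\rfloor$ elements is feasible.
The first $s$ elements of $OPT_d$ in greedy order have value at least $(s/\lfloor B\rfloor)f(OPT_d)$.
Thus $f(OPT)\ge(1-o(1))f(OPT_d)$.
\end{proof}

\section{Conclusion}\label{sec:con}

For submodular problems with variable uncertainties, one polynomial-size list of solutions serves every system of chance constraints with ratio $1-1/e-\eps$.
The list does not depend on the budgets, the thresholds or the law of the noise within a chain, and ratio $1-1/e$ is out of reach for such lists.
For uniform weights, this raises the ratio $1/2-o(1)$ of~\cite{YDSQN23}, removes the assumption of equal expectations, and gives a guarantee against the true optimum for every budget and threshold.

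The degree of the running time depends on $\eps,d,k,C$ and is large.
The algorithms are not practical substitutes for the GGMA, and we report no experiments.
Outside the two cases of Theorem~\ref{thm:select}, choosing from the list requires a feasibility test.
Reducing the running time and allowing an additional matroid constraint are natural next steps.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:dom}}\label{app:dom}

Put $\theta=\eta/4$, $N_0=\lceil L/\theta\rceil^d$ and $\sigma^2=\beta_0L$.
Choose $\beta_0$ so small that
\[
\frac{4d\sigma^2}{\theta^2}\le\frac14\qquad\text{and}\qquad\frac34\,e^{\theta^2/(2\sigma^2)}\ge N_0.
\]
For a vector $v\ge0$, let $\Lambda(v)=\ln E[e^{\langle v,Y^*\rangle}]$.
Let $P_v$ be the probability measure with density $e^{\langle v,Y^*\rangle-\Lambda(v)}$, and let $\mu_v=\nabla\Lambda(v)$ be the mean of $Y^*$ under $P_v$.

Under $P_v$ the summands of $Y^*$ remain independent and keep their supports.
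In each coordinate, their ranges are at most $\beta_0$ and add up to at most $L$.
So each coordinate of $Y^*$ has variance at most $\sigma^2$.
All entries of the covariance matrix $\nabla^2\Lambda(v)$ then have absolute value at most $\sigma^2$.
With Chebyshev's inequality, we obtain
\begin{equation}\label{eq:tilt}
\|\mu_v-\mu_0\|_\infty\le\sigma^2\|v\|_1,\qquad
P_v\big[\|Y^*-\mu_v\|_\infty\le\theta/2\big]\ge\frac34.
\end{equation}

Let $\mathcal E$ be an up-set, and suppose first that $p:=\Pr[Y^*\in\mathcal E]\le1/2$.
Cover $[0,L]^{d'}$ by at most $N_0$ cubes of side $\theta$.
Consider a cube that meets $\mathcal E$, let $y$ be its lowest corner, and put $\pi=\Pr[Y\ge y]$.
We show that $\pi\le p/N_0$.
Summing over these cubes then gives $\Pr[Y\in\mathcal E]\le p$.

Assume $\pi>0$.
Every point that is at least $y+\theta\one$ lies in $\mathcal E$.
Put $y'=y+2\theta\one$ and $\Psi(v)=\Lambda(v)-\langle v,y'\rangle$.
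The hypothesis gives, for $v\ge0$,
\[
\Lambda(v)\ge\ln E[e^{\langle v,Y\rangle}]+\eta\|v\|_1\ge\ln\pi+\langle v,y\rangle+4\theta\|v\|_1.
\]
Thus $\Psi(v)\ge\ln\pi+2\theta\|v\|_1$, and $\Psi$ attains its minimum over the nonnegative orthant at some $v$.
The optimality conditions are $\mu_v\ge y'$ and $\langle v,\mu_v\rangle=\langle v,y'\rangle$.
On the event in~\eqref{eq:tilt} we therefore have $Y^*\in\mathcal E$ and $\langle v,Y^*\rangle\le\langle v,y'\rangle+\theta\|v\|_1$.
Changing the measure back yields
\[
p\ge\frac34\,e^{\Psi(v)-\theta\|v\|_1}\ge\frac34\,\pi\,e^{\theta\|v\|_1}.
\]
If $\sigma^2\|v\|_1\le\theta/2$, then $\mu_0\ge y+\frac32\theta\one$, and~\eqref{eq:tilt} for $P_0$ gives $p\ge3/4$, a contradiction.
So $\|v\|_1>\theta/(2\sigma^2)$, and $p\ge N_0\pi$ as claimed.

Now suppose $p>1/2$.
We may assume $\Pr[Y\in\mathcal E]>1/2$.
Since $\phi_{L\one-X}(u,t)=L-\phi_X(u,-t)$, the pair $(L\one-Y^*,L\one-Y)$ also satisfies the hypotheses.
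The set $\{L\one-x:x\notin\mathcal E\}$ is an up-set, and $L\one-Y$ lies in it with probability below $1/2$.
The first case gives $\Pr[Y^*\notin\mathcal E]\le\Pr[Y\notin\mathcal E]$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:trial}}\label{app:trial}

Consider a step of the trial that starts in $(S',y')$.
Let $i$ be uniform on the list $R_p$, all of whose members are allowed choices.
Its mean cost $\bar c=c(R_p)/(Ts_p)$ is at most $\hat c_p/(Ts_p)$.
Therefore
\[
E\Big\|\Big(y'+c_i-\frac{\hat c_p}{Ts_p}\Big)_+\Big\|_2^2
\le E\|y'_++c_i-\bar c\|_2^2
=\|y'_+\|_2^2+E\|c_i-\bar c\|_2^2
\le\|y'_+\|_2^2+\frac{\eta^2e_p}{Ts_p}.
\]
By submodularity, $E[\bar g(i\mid S')]\ge\bar g(R_p\mid S')/(Ts_p)$.
Moreover $S\subseteq S'$ and $\bar g(S')\le\bar g(S)+\Delta_g$, so monotonicity gives
\[
\bar g(R_p\mid S')\ge\max\{0,\ \bar g(R_p\mid S)-\Delta_g\}.
\]
The greedy choice is at least as good as the average one.
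Summing over the $s_p$ steps proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:margin}}\label{app:margin}

The Efron--Stein inequality~\cite[Theorem~3.1]{BLM13} states that a square-integrable function $F$ of independent variables satisfies $\operatorname{Var}[F]\le\frac12\sum_iE[(F-F^{(i)})^2]$.
Here $F^{(i)}$ is obtained by resampling the $i$-th variable.
Let $Y=W(S)$, and let $Y^{(i)}$ be $Y$ with $w_i$ replaced by an independent copy $w_i'$.
Apply the inequality to the indicator of $Y>x$.
The pair $(Y,Y^{(i)})$ is exchangeable and $Y^{(i)}\le Y+w_i'$, so
\[
p(x)(1-p(x))\le\sum_{i\in S}\Pr[Y\le x<Y^{(i)}]\le\sum_{i\in S}\Pr[Y\le x<Y+w_i']\le n\Pr[Y\le x<Y+G].
\]
The last probability equals $\Pr[Y+G>x]-p(x)$. \qed

\subsection{Proof of Lemma~\ref{lem:compress}}\label{app:compress}

Let $\kappa=1/(8n^2)$ and $\psi(v)=\min\{1,\,v+\kappa v(1-v)+\tau\}$.
This function is concave and nondecreasing on $[0,1]$.
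Define \emph{levels} by $v_0=0$ and $v_{j+1}=\tau\lfloor\psi(v_j)/\tau\rfloor$.
Each step either reaches $1$ or adds at least $\max\{\tau,\kappa v_j(1-v_j)\}$.
So there are $O(\kappa^{-1}\log(1/\tau))$ levels.

For a bounded variable $X$, define $X^\uparrow$ by letting $\Pr[X^\uparrow>x]$ be the least level that is at least $\Pr[X>x]$.
The values of $X^\uparrow$ are the quantiles $\min\{x:\Pr[X>x]\le v_j\}$ for $v_j<1$.
We have $X\st X^\uparrow$, the two variables have the same maximum, and $\Pr[X^\uparrow>x]\le\psi(\Pr[X>x])$.
For any independent $X'$, Jensen's inequality then gives
\begin{equation}\label{eq:jensen}
\Pr[X^\uparrow+X'>x]\le\psi\big(\Pr[X+X'>x]\big).
\end{equation}

Start with $\hat Y=0$, and for each $i\in S$ in turn replace $\hat Y$ by $(\hat Y+w_i^\uparrow)^\uparrow$, with independent summands.
All probabilities in these tables are multiples of $\tau$, and all values are sums of at most $n$ quantiles of the given histograms.
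The computation thus takes polynomial time.
The result satisfies $W(S)\st\hat Y$ and has the same maximum as $W(S)$.

Applying~\eqref{eq:jensen} to each of the at most $2n$ roundings shows that $\Pr[\hat Y>x]$ is at most the $2n$-fold iterate of $\psi$ at $v=p(x)$.
Write the $j$-th iterate as $v+r_j$.
Then $r_0=0$ and $0\le r_{j+1}\le(1+\kappa)r_j+\kappa v(1-v)+\tau$.
Since $(1+\kappa)^{2n}\le2$, we get $r_{2n}\le4n(\kappa v(1-v)+\tau)$, which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We hide good sets in the manner of~\cite{NW78,Von13}.
We then arrange $2^K$ choices of $O$ so that each needs its own member of the list.

\emph{A hidden set.}
Let $\theta=1/(16K^2)$, $r=K+2$, $s=r/\theta$, and let $\Omega$ be a set of size $8s^3$.
On $[0,s]$, let $\chi(a)=e^{-a/s}$ for $a\le r$, continued by its tangent $\chi(a)=e^{-r/s}(1-(a-r)/s)$ for $a\ge r$.
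For $Q\subseteq\Omega$ with $|Q|=s$ and for $A\subseteq\Omega$, define
\[
F_Q(A)=\min\big\{1-\theta,\ 1-e^{-|A\setminus Q|/s}\chi(|A\cap Q|)\big\},\qquad
F_0(A)=\min\big\{1-\theta,\ 1-e^{-|A|/s}\big\}.
\]
As $\chi$ is positive, decreasing and convex, both functions are monotone submodular.
From $\chi(s)\le\theta$ we get $F_Q(Q)=1-\theta$.

We have $F_Q(A)=F_0(A)$ if $|A\cap Q|\le r$.
The same holds if $|A|\ge s^2$, because $\chi(a)\le e^{-a/s}$ and both values are then $1-\theta$.
For fixed $A$ and uniformly random $Q$, it follows that
\begin{equation}\label{eq:hide}
\Pr[F_Q(A)\ne F_0(A)]\le(s^2)^r\,(s/|\Omega|)^r=8^{-r}.
\end{equation}

\emph{The instance $I_3$.}
Let $V$ consist of $2K$ copies of $\Omega$, called classes $1,\dots,2K$, so that $n=O(K^{10})$.
An element $i$ of class $l$ has weight $n^l\xi_i$, where $\Pr[\xi_i=1]=1/(2n)$.
For $S\subseteq V$, let $S_l\subseteq\Omega$ be its part in class $l$.
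For independent uniformly random sets $Q_1,\dots,Q_K$, put
\[
f(S)=\sum_{j=1}^K\Big(3j\,F_{Q_j}(S_{2j-1}\cup S_{2j})+F_{Q_j}(S_{2j})\Big).
\]
Define $f_0$ in the same way with $F_0$.
Both functions are monotone submodular.

For $P\subseteq\{1,\dots,K\}$, let $O_P$ contain the copy of $Q_j$ in class $2j$ if $j\in P$, and the copy in class $2j-1$ otherwise.
With $v=3K(K+1)/2$, we have $f(O_P)=(1-\theta)(v+|P|)$ and $v+|P|\le4K^2$.

Let $n_l(S)$ be the number of elements of $S$ in the classes $l,\dots,2K$.
The lower classes together weigh less than $n^l$, so
\[
\Pr[W(S)\ge n^l]=1-\Big(1-\frac1{2n}\Big)^{n_l(S)}.
\]
Hence $W(S)\st W(O_P)$ implies $n_l(S)\le n_l(O_P)$ for all $l$.

\emph{A bound on $f_0$.}
We claim that
\begin{equation}\label{eq:f0}
n_l(S)\le n_l(O_P)\text{ for all }l\quad\Longrightarrow\quad f_0(S)\le(1-1/e)(v+|P|).
\end{equation}
With $x_l=|S_l|/s$, we have $f_0(S)\le\Theta(x)$ for the concave function
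\[
\Theta(x)=\sum_{j=1}^K\Big(3j\big(1-e^{-x_{2j-1}-x_{2j}}\big)+1-e^{-x_{2j}}\Big).
\]
Let $x^*$ be the corresponding vector for $O_P$, so that $\Theta(x^*)=(1-1/e)(v+|P|)$.
At $x^*$, the partial derivative for class $2j-1$ is $3j/e$.
The one for class $2j$ lies between $3j/e$ and $3j/e+1<3(j+1)/e$.
The gradient is therefore nonnegative and nondecreasing in the class.
All suffix sums of $x-x^*$ are nonpositive, so summation by parts gives $\langle\nabla\Theta(x^*),x-x^*\rangle\le0$.
Concavity now proves~\eqref{eq:f0}.

\emph{The algorithm.}
Fix its random choices and run it on $f_0$.
It queries or outputs fewer than $2^{K+1}$ sets.
By~\eqref{eq:hide}, the probability that $f$ and $f_0$ differ on one of them is at most $2^{K+1}\cdot2K\cdot8^{-r}<1/2$.
If they do not differ, the run on $f$ is identical and $f=f_0$ on all listed sets.
We show that the list then fails.

Suppose it has the required ratio.
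It has fewer than $2^K$ members, so one member $S$ serves both $O_P$ and $O_{P'}$ for some $P\ne P'$.
We may assume $|P\cap P'|\le|P|-1$.
For every $l$,
\[
n_l(S)\le\min\{n_l(O_P),n_l(O_{P'})\}=n_l(O_{P\cap P'}).
\]
By~\eqref{eq:f0},
\[
\frac{f(S)}{f(O_P)}\le\Big(1-\frac1e\Big)\frac{v+|P|-1}{(1-\theta)(v+|P|)}
\le\Big(1-\frac1e\Big)\frac{1-4\theta}{1-\theta}
\le\Big(1-\frac1e\Big)(1-3\theta)<1-\frac1e-\frac1{10K^2},
\]
a contradiction.
Averaging over the random choices of the algorithm yields fixed sets $Q_1,\dots,Q_K$ for which it fails with probability greater than $1/2$. \qed

\end{document}
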